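# The Exact Worst-Case Hitting Time of Lazy Metropolis Topologies, and How Far $k$ Private Devices Can Lower It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized learning (DL) with partial differential privacy (DP) lets two devices without a social relation communicate if both add noise. Its number of training rounds is predicted from the hitting time of the lazy Metropolis chain. We determine the worst case of this quantity. Over connected topologies on $n\ge3$ devices, the largest hitting time is exactly $2n(n-1)$. For $n\ge5$, the largest reciprocal spectral gap lies between $2\lfloor n^2/4\rfloor-4$ and $2\lfloor n^2/4\rfloor$, which improves the best bound we know by a factor of 16. If at most $k$ devices may adopt DP, where $9\le k\le n/2$, the best topology for the worst connected social network has hitting time $2n(n-k)+\Theta(n\sqrt k)$. The upper bounds all follow from one new inequality, which compares functions on any connected graph with a linear function on a path.**

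***Index Terms*—Decentralized Learning, Communication Topology, Metropolis Chain, Hitting Time, Spectral Gap**

## I. Introduction

In decentralized learning (DL), each device repeatedly averages its model with those of its neighbors in a *communication topology*. In the Social Internet of Things, the available links are limited by relations such as common ownership. Ching *et al.* [1] relax this limit with partial differential privacy (DP): a non-social link may be used if both of its endpoints add noise. Their framework averages with lazy Metropolis weights, and its convergence bound involves the reciprocal of the spectral gap $\delta$. Their topology algorithm predicts the number of rounds from the hitting time $\mathcal H$ and the ratio $\varphi$ of DP devices.

This design raises two questions. How large can $\mathcal H$ and $1/\delta$ be on $n$ devices? How much of that can a given number of DP devices always remove? Both quantities are known to be $O(n^2)$ [2]–[5], but the known constants are far from the values on explicit topologies.

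Table I shows four topologies on 16 devices. They differ widely in degrees, links and spectral gap, yet their hitting times are identical. We prove that this common value is the maximum.

**TABLE I. Four topologies on 16 devices**

| Topology | Links | $\mathcal H$ | $1/\delta$ |
|---|---|---|---|
| Path | 15 | 480 | $\approx104.1$ |
| Star | 15 | 480 | 30 |
| 15-clique with a pendant device | 106 | 480 | 30 |
| Two joined stars (Section VI-B) | 15 | 480 | $\ge124$ |
| Upper bound of [4] | any | – | 18176 |
| Upper bound implied by [5] | any | – | 2048 |
| **Upper bound of this paper** | any | **480** | **128** |

An exact bound faces three challenges. 1) *No monotonicity.* Adding a link lowers the weights of nearby links, so passing to a spanning tree gives no bound. 2) *Many extremal topologies.* The proof must lose nothing on paths, stars and near-cliques alike. 3) *Interacting degrees.* A device of high degree has many neighbors, but some may have still higher degree, and their links are then too weak for a one-step estimate.

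We address them by bounding only the total current across each level of a function, and by following a chain of devices with increasing degrees. The contributions are as follows.

- We prove a sharp *flux inequality* for every connected graph (Theorem 1).
- We deduce the exact worst-case hitting time and the worst-case reciprocal gap up to an additive 4 (Theorems 2 and 3). We also find the worst-case cover time up to an additive $2(n-1)$.
- We show that with a ratio $\varphi$ of DP devices, the best hitting time for the worst social network is $2(1-\varphi)n^2+O(n^{3/2})$ (Theorem 4).

## II. Related Work

### A. Metropolis Chains and Averaging

Nonaka *et al.* [3] prove that the Metropolis walk has hitting time $O(n^2)$ and cover time $O(n^2\log n)$, and that these orders are tight. Olshevsky [4] derives $\delta\ge1/(71n^2)$ for the lazy chain. Charron-Bost [5] bounds the convergence rate of Metropolis averaging by $1-1/(4n^2)$, which yields $\delta\ge1/(8n^2)$. Nedić *et al.* [2] survey the role of these quantities in decentralized optimization. These are the closest earlier results. However, they do not identify the leading constants.

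### B. Extremal Problems for Simple Random Walk

Brightwell and Winkler [6] determine the maximum hitting time of simple random walk. Aksoy *et al.* [7] show that its maximum relaxation time is $(1+o(1))n^3/54$. Theorems 2 and 3 are the Metropolis counterparts of these results.

For regular graphs, where the two walks agree, the maximum relaxation time is studied by Abdi and Ghorbani [8] and by Zhu [9]. Summing currents across the level cuts of a potential is a standard tool and is also used in [8]. The electrical facts in Lemma 1 are classical [10], and the first step in the proof of Theorem 1 is modeled on the block structure of isotonic regression [11]. The new ingredient is the chain argument that handles unequal degrees.

### C. DP under Social Constraints

The rule for non-social links and the use of hitting time to choose among them come from [1]. Ghazi *et al.* [12] study the accuracy of private aggregation when parties trust their neighbors. Neither work gives a worst-case trade-off between hitting time and the number of DP devices.

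## III. Preliminaries

### A. Lazy Metropolis Topologies

A *topology* is a connected simple graph $G=(V,E)$ with $n=|V|\ge2$. Let $d(v)$ be the degree of $v$, and let $N[v]$ be its closed neighborhood. The *resistance* of a link is
$$r_{uv}=\max\{d(u),d(v)\}.$$
We write $\operatorname{av}_Sf$ for the average of $f$ on $S$, $e_v$ for the indicator of $v$, and $x_+=\max\{x,0\}$.

**Definition 1** (Communication Matrix [1], [2])**.** The matrix $\mathcal A$ has entry $1/(2r_{uv})$ on each link $uv$ and zero at other off-diagonal positions. Its rows sum to one. We put $L=I-\mathcal A$, so that
$$2(Lf)(u)=\sum_{v:\,uv\in E}\frac{f(u)-f(v)}{r_{uv}}.\tag{1}$$

The diagonal entries of $\mathcal A$ are at least $1/2$, so its eigenvalues are nonnegative. Its spectral gap $\delta(G)$ is therefore the smallest positive eigenvalue of $L$.

**Definition 2** (Hitting and Cover Times)**.** Let $m_{st}$ be the expected time for the chain $\mathcal A$ to reach $t$ from $s$, and let $\mathcal H(G)=\max_{s,t}m_{st}$. The cover time $\mathcal C(G)$ is the expected time to visit all devices, from the worst starting device.

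### B. Flux and Potentials

**Definition 3** (Flux)**.** For $f:V\to\mathbb R$ and $\tau\in\mathbb R$, let
$$\Phi_f(\tau)=\sum_{\substack{uv\in E\\ f(u)\le\tau<f(v)}}\frac{f(v)-f(u)}{r_{uv}},\qquad \Phi(f)=\max_\tau\Phi_f(\tau).$$

For constants $\alpha,\gamma$ we have $\Phi(\alpha f+\gamma)=|\alpha|\Phi(f)$. By connectivity, $\Phi_f(\tau)>0$ whenever $\min f\le\tau<\max f$.

For $s\ne t$, the *unit potential* from $s$ to $t$ is the unique solution of $2Lf=e_s-e_t$ with $f(t)=0$. In a tree, (1) shows that it rises by $r_{uv}$ along each link of the path from $t$ to $s$ and does not change across any other link.

**Lemma 1.** The following hold in every topology.

(a) For all $f$ and $\tau$, $\ \Phi_f(\tau)=2\sum_{u:f(u)>\tau}(Lf)(u)$.

(b) The function $h(v)=m_{vt}$ satisfies $Lh=\mathbf 1-ne_t$.

(c) The unit potential $f$ from $s$ to $t$ satisfies $f\ge0$, $\Phi(f)\le1$ and $m_{st}=2\sum_vf(v)$.

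The Appendix proves Lemma 1 and all upper bounds. Section VI proves the matching lower bounds.

## IV. The Flux Inequality & Extremal Problem

### A. The Flux Inequality

**Theorem 1.** For every topology on $n$ devices, every $f:V\to\mathbb R$ and every nonempty proper subset $S\subset V$,
$$\operatorname{av}_Sf-\operatorname{av}_{V\setminus S}f\le n\,\Phi(f).\tag{2}$$
Equivalently,
$$\sum_{v\in S}\big(f(v)-\operatorname{av}_Vf\big)\le|S|\,(n-|S|)\,\Phi(f).\tag{3}$$

Applying (3) to $\pm f$ and a single device gives
$$|f(v)-\operatorname{av}_Vf|\le(n-1)\Phi(f)\qquad\text{for all }v.\tag{4}$$

**Example 1.** On a path with $n\ge3$ devices, every resistance is 2. The function with values $0,2,\dots,2(n-1)$ has flux 1, and (3) is an equality whenever $S$ is a final segment. Thus Theorem 1 says that, after centering, this function majorizes every function of flux at most 1 on every topology with $n$ devices. ■

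### B. Problem Formulation

**Definition 4** (Worst Case with $k$ DP Devices)**.** Let $G_s=(V,E_s)$ be a connected social network. A topology $G_c=(V,E_c)$ is *$k$-feasible* if some set of at most $k$ devices contains both endpoints of every link in $E_c\setminus E_s$. As in [1], social links may be left unused. Define
$$\mathcal H^*(n,k)=\max_{G_s:\,|V|=n}\ \ \min_{G_c\ k\text{-feasible}}\mathcal H(G_c).$$

This is the best hitting time that any topology algorithm can guarantee with $k$ DP devices.

## V. Worst-Case Bounds

### A. Bound the Hitting Time and the Spectral Gap

**Theorem 2.** In every topology on $n$ devices, all $s,t$ satisfy
$$m_{st}\le2n\big(n-d(t)\big).$$
For $n\ge3$,
$$\max_G\mathcal H(G)=2n(n-1).$$
The maximum is attained with every number of links from $n-1$ to $\binom{n-1}2+1$.

**Theorem 3.** For $n\ge5$, the maximum over topologies on $n$ devices satisfies
$$2\lfloor n^2/4\rfloor-4\ \le\ \max_G\frac1{\delta(G)}\ \le\ 2\lfloor n^2/4\rfloor.$$
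The upper bound holds for all $n\ge2$.

Consequently, each averaging round multiplies the Euclidean distance to consensus by at most $1-2/n^2$, even if the connected topology changes between rounds. The constant 2 cannot be increased.

**Corollary 1.** Let $n\ge3$ and $\eta=\sum_{j=1}^{n-1}1/j$. Then
$$2n(n-1)\eta-2(n-1)\le\max_G\mathcal C(G)\le2n(n-1)\eta.$$

Hitting times need not decrease when link weights increase. Our bounds nevertheless extend to larger weights.

**Corollary 2.** Let $W$ be a symmetric stochastic matrix with $w_{uv}\ge\beta/r_{uv}$ on every link of a topology, where $\beta>0$. Its hitting times are at most $n(n-1)/\beta$, and $1-\lambda_2(W)\ge\beta/\lfloor n^2/4\rfloor$.

**Example 2.** For $n\ge3$, the common weights $1/(1+r_{uv})$ of [13] satisfy this condition with $\beta=2/3$, with equality on the path. Their worst-case hitting time is therefore exactly $\frac32n(n-1)$. ■

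### B. Construct a Topology with $k$ DP Devices

**Theorem 4.** For $1\le k\le n-2$,
$$2\Big(\sqrt{(n-1)(n-1-k)}+\sqrt k\Big)^2\le\mathcal H^*(n,k)\le2n(n-k)+18n\sqrt k.$$
Hence $\mathcal H^*(n,k)=2(1-\varphi)n^2+O(n^{3/2})$, where $\varphi=k/n$. If $9\le k\le n/2$, then
$$\tfrac23\,n\sqrt k\le\mathcal H^*(n,k)-2n(n-k)\le18\,n\sqrt k.$$

For $k=1$, the upper bound follows from Theorem 2. For $k\ge2$, let $b\ge1$ be the largest integer with $b(b+1)\le k$. Put $\nu=n-b^2$, so $\nu\ge b+2$. The topology is built in three phases.

*1) Pruning Phase:* Delete leaves from a spanning tree of $G_s$ until a tree $T$ with $\nu$ devices remains. Let $X$ be the set of the $b^2$ deleted devices.

*2) Anchoring Phase:* Root $T$ and list its devices in depth-first preorder as $v_1,\dots,v_\nu$. The $b$ distinct devices $v_{\lceil j\nu/b\rceil}$, for $1\le j\le b$, are the *anchors*.

*3) Attaching Phase:* Arrange $X$ into $b$ paths of $b$ devices each. Link one end of the $j$th path to the $j$th anchor.

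The result is a tree. Only $X$ and the anchors need DP, so it is $k$-feasible. The short paths add little resistance, and the even spacing of the anchors keeps the average potential on $X$ close to that on $T$.

## VI. Tightness Evaluation

### A. Hitting Time and Cover Time

Suppose that $t$ has a single neighbor $o$. Evaluating Lemma 1(b) at $t$ gives
$$m_{ot}=2d(o)(n-1).\tag{5}$$

Now let $o$ be adjacent to every other device, and place arbitrary links among the $n-2$ devices other than $o$ and $t$. From each of these devices, the chain moves to $o$ with probability $1/(2(n-1))$, and it cannot reach $t$ first. For $s\notin\{o,t\}$ we obtain
$$m_{st}=2(n-1)+2(n-1)^2=2n(n-1).$$
These topologies realize every link count in Theorem 2. The path also attains the maximum, by Lemma 1(c).

For the cover time, start at the center of a star. The chain reaches a uniform leaf after 2 steps on average, and returns after $2(n-1)$ more. Collecting all leaves takes $(n-1)\eta$ visits on average, independently of the holding times. The last return is not needed, so the expected total is $2n(n-1)\eta-2(n-1)$.

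### B. Spectral Gap

Write $n=2a+1+\epsilon$ with $a\ge2$ and $\epsilon\in\{0,1\}$, and put $c=a+1+\epsilon$. Take two stars with $a$ devices each. Join their centers by a path with $1+\epsilon$ inner devices.

Define $\psi$ to be $\pm\epsilon$ on the inner devices, $\pm(c-1)$ on the centers and $\pm c$ on the leaves, with opposite signs on the two sides. Then $\sum_v\psi(v)=0$, and
$$\|\psi\|^2=2\big(\epsilon+(c-1)^2+(a-1)c^2\big)=2(ac^2-c-a),$$
$$\langle\psi,L\psi\rangle=\epsilon+a+\frac{a-1}a=c-\frac1a.$$
The Rayleigh principle gives
$$\frac1\delta\ge2\Big(ac-\frac a{c-1/a}\Big)\ge2(ac-1)=2\big(\lfloor n^2/4\rfloor-\epsilon-1\big).$$
This is the lower bound of Theorem 3.

### C. Number of DP Devices

Let $G_s$ be a star with center $o$, and let $G_c$ be $k$-feasible. Choose a set $Y$ of exactly $k$ leaves that contains all DP leaves. The other $\ell=n-1-k\ge1$ leaves are adjacent only to $o$ in $G_c$. Let $t$ be one of them.

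Suppose $G_c$ has $j\ge1$ links between $o$ and $Y$, so $d(o)=\ell+j$. Summing Lemma 1(b) over $Y$ gives
$$\sum_{v\in Y:\,ov\in E_c}\frac{m_{vt}-m_{ot}}{2r_{ov}}=k.$$
Some $v$ therefore has $m_{vt}-m_{ot}\ge2d(o)k/j$. By (5) and the Cauchy–Schwarz inequality,
$$\mathcal H(G_c)\ge2(\ell+j)\Big(n-1+\frac kj\Big)\ge2\Big(\sqrt{\ell(n-1)}+\sqrt k\Big)^2.$$

Moreover, $\ell(n-1)+k\ge n(n-k)-2n$. If $9\le k\le n/2$, then $\ell(n-1)\ge n^2/4$, and hence
$$\mathcal H(G_c)\ge2n(n-k)+2n(\sqrt k-2)\ge2n(n-k)+\tfrac23n\sqrt k.$$
This proves the lower bounds of Theorem 4.

## VII. Conclusion

One flux inequality determines the worst-case hitting time of lazy Metropolis topologies exactly, and their worst-case reciprocal gap up to an additive constant. It also shows that a fraction $\varphi$ of DP devices removes a fraction $\varphi$ of the worst-case hitting time, to first order.

Theorem 4 limits the hitting-time predictor of [1]. It is not a lower bound on training time, since the star has maximal hitting time but $1/\delta=2(n-1)$. The results do not address link delays or the privacy of the added noise. Identifying the exact minimizer of $\delta$ is left open.

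## Appendix

### A. Proof of Lemma 1

For (a), sum (1) over $\{u:f(u)>\tau\}$. The links inside this set cancel.

For (b), conditioning on the first step gives $(Lh)(v)=1$ for $v\ne t$. The entries of $Lh$ sum to zero, so $(Lh)(t)=1-n$.

For (c), part (a) gives
$$\Phi_f(\tau)=\mathbf 1[f(s)>\tau]-\mathbf 1[f(t)>\tau]\le1.$$
If $\min f<0=f(t)$, this is nonpositive at $\tau=\min f$, which contradicts connectivity. Thus $f\ge0$. Finally,
$$m_{st}=\langle h,2Lf\rangle=2\langle Lh,f\rangle=2\sum_vf(v).\qquad\square$$

### B. Proof of Theorem 1

The forms (2) and (3) are equivalent because
$$\sum_{v\in S}\big(f(v)-\operatorname{av}_Vf\big)=\frac{|S|(n-|S|)}n\big(\operatorname{av}_Sf-\operatorname{av}_{V\setminus S}f\big).$$
Suppose that (3) fails. We construct an infinite sequence of devices with strictly increasing degrees, which is impossible.

**Step 1: Find a separating level.** The function $f$ is not constant. After shifting and scaling it, we may assume that $\operatorname{av}_Vf=0$, that $0<\Phi(f)<1$, and that
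$$F(S)=\sum_{v\in S}f(v)-|S|(n-|S|)$$
is positive for some $S$. Let $S^*$ maximize $F$ over all subsets of $V$, and put $\sigma=|S^*|$. Since $F(\emptyset)=F(V)=0$, the set $S^*$ is nonempty and proper.

For $B\subseteq S^*$, the inequality $F(S^*\setminus B)\le F(S^*)$ reads
$$\sum_{v\in B}f(v)\ge|B|(n-2\sigma)+|B|^2.$$
For $B\subseteq V\setminus S^*$, the inequality $F(S^*\cup B)\le F(S^*)$ reads
$$\sum_{v\in B}f(v)\le|B|(n-2\sigma)-|B|^2.$$
Define $y=(f-(n-2\sigma))/\Phi(f)$. Then $\Phi(y)=1$, and $y$ is positive on $S^*$ and negative elsewhere. Since $\Phi(f)<1$,
$$\sum_{v\in B}|y(v)|>|B|^2\quad\text{for every nonempty }B\text{ on which }y\text{ has constant sign}.\tag{6}$$

**Step 2: Start the chain.** Call a link *crossing* if its endpoints have opposite signs. Such a link exists by connectivity. Among all endpoints of crossing links, let $z_0$ have the largest degree $D$. Replacing $y$ by $-y$ preserves $\Phi(y)=1$ and (6), so we may assume $\tau_0:=y(z_0)>0$.

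Suppose $z_0$ has $\kappa$ negative neighbors, where $1\le\kappa\le D$. The links to them all have resistance $D$. From $\Phi_y(0)\le1$ and (6),
$$\kappa\tau_0+\kappa^2\le D.$$
Let $U_0$ consist of $z_0$ and its positive neighbors, and put $n_0=|U_0|=D+1-\kappa$. Since $(D-\kappa)(\kappa-1)\ge0$,
$$n_0-\tau_0\ge D+1-\frac D\kappa\ge\kappa,\qquad n_0(n_0-\tau_0)\ge(D+1-\kappa)\kappa\ge D.\tag{7}$$

**Step 3: State the invariants.** Given $z_0,\dots,z_i$, define
$$U_i=U_0\cup N[z_1]\cup\dots\cup N[z_i],\qquad n_i=|U_i|,\qquad M_i=n_i-i,\qquad \tau_i=\max_{j\le i}y(z_j).$$
We maintain three properties.

- **(P1)** The function $y$ is positive on $U_i$. For $1\le j\le i$, the device $z_j$ is a member of $U_{j-1}$ of largest degree, and $d(z_j)>d(z_{j-1})$.
- **(P2)** $\tau_i\le n_i+i-1$.
- **(P3)** $\displaystyle\sum_{v\in U_i}\min\{y(v),\tau_i\}\le n_i^2-\max\{M_i,d(z_i)\}$.

For $i=0$, (P1) holds by definition and (P2) follows from (7). The sum in (P3) is at most $n_0\tau_0\le n_0^2-D$, and $M_0\le D$, so (P3) holds as well.

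**Step 4: Extend the chain.** Assume (P1)–(P3) for $i$. Let $z=z_{i+1}$ be a member of $U_i$ of largest degree $\Delta$. Every link inside $U_i$ has resistance at most $\Delta$.

Each $v\in U_i$ with $y(v)>\tau_i$ is adjacent to some $z_j$ with $j\le i$, and $y(z_j)\le\tau_i$. Choose one such link for each $v$. These links are distinct, and all contribute to $\Phi_y(\tau_i)\le1$. Hence
$$\sum_{v\in U_i}(y(v)-\tau_i)_+\le\Delta.\tag{8}$$
Combining (6), (P3) and (8) gives
$$n_i^2<\sum_{v\in U_i}y(v)\le n_i^2-\max\{M_i,d(z_i)\}+\Delta.\tag{9}$$
Thus $\Delta>M_i$ and $\Delta>d(z_i)\ge D$. By the choice of $D$, the device $z$ has no crossing link, so all its neighbors are positive. This proves (P1) for $i+1$.

If $i\ge1$, then $z\notin U_{i-1}$, because $z_i$ has the largest degree there. It follows, for every $i\ge0$, that $z$ is adjacent to $z_i$ and to none of $z_0,\dots,z_{i-1}$. Let $z$ have $p$ neighbors in $U_i$ and $q=\Delta-p$ neighbors outside it. Then
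$$1\le p\le M_i-1,\qquad q\ge2,\qquad n_{i+1}=n_i+q,\qquad M_{i+1}=M_i+q-1.\tag{10}$$

**Step 5: Verify (P2).** Let $\theta=\tau_{i+1}-\tau_i\ge0$. We claim that $\theta\le q+1$. We may assume $\theta>0$, so that $y(z)=\tau_i+\theta$. The flux at a level just below $y(z)$ gives
$$\sum_{v\in U_i:\,zv\in E}(y(z)-y(v))_+\le\Delta.\tag{11}$$
Add (8) and (11). The device $z$ contributes $\theta$ to (8). Each of its $p$ neighbors in $U_i$ contributes at least $\theta$ to the two sums together. Therefore
$$(p+1)\theta\le2\Delta=2(p+q)\le(p+1)(q+1),$$
where the last inequality is $(p-1)(q-1)\ge0$. This proves the claim. Consequently,
$$\tau_{i+1}\le n_i+i+q=2n_i-M_i+q,\tag{12}$$
which is (P2) for $i+1$.

**Step 6: Verify (P3).** By (9) and (12),
$$\begin{aligned}
\sum_{v\in U_{i+1}}\min\{y(v),\tau_{i+1}\}
&\le\sum_{v\in U_i}y(v)+q\,\tau_{i+1}\\
&\le n_i^2-M_i+(p+q)+q(2n_i-M_i+q)\\
&=n_{i+1}^2-M_{i+1}-(qM_i-p-2q+1).
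\end{aligned}$$
Since $M_i\ge p+1$, the last bracket is at least $(p-1)(q-1)\ge0$. By (10), we also have $d(z_{i+1})=p+q\le M_{i+1}$. This proves (P3) for $i+1$.

The construction therefore continues forever, with $d(z_0)<d(z_1)<\cdots$. This contradicts the finiteness of $G$. $\square$

### C. Proof of Theorem 2

Let $s\ne t$, and let $f$ be the unit potential from $s$ to $t$. Attach a new device $t'$ to $t$ only, and set $f(t')=-(d(t)+1)$, where $d(t)$ is the original degree.

Since $f\ge0$ on $V$, only the new link contributes at negative levels, and its contribution is at most 1. At other levels only old links contribute, and their resistances have not decreased. The extended function thus has flux at most 1.

Apply (2) to the enlarged graph with $S=V$:
$$\operatorname{av}_Vf+d(t)+1\le n+1.$$
Lemma 1(c) now gives $m_{st}=2n\operatorname{av}_Vf\le2n(n-d(t))$. Section VI-A supplies the extremal topologies. $\square$

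### D. Proof of Theorem 3

Let $L\psi=\delta\psi$ with $\psi\ne0$, so $\operatorname{av}_V\psi=0$. Put $S=\{v:\psi(v)>0\}$ and $Q=\sum_{v\in S}\psi(v)>0$. Lemma 1(a) gives $\Phi(\psi)\le2\delta Q$. By (3),
$$Q\le|S|(n-|S|)\cdot2\delta Q\le2\lfloor n^2/4\rfloor\,\delta Q.$$
Dividing by $\delta Q$ gives the upper bound. The lower bound is in Section VI-B. $\square$

### E. Proofs of Corollaries 1 and 2

Matthews' bound [14, Theorem 11.2] states that an irreducible chain on $n$ states has cover time at most $\sum_{j=1}^{n-1}1/j$ times its maximum hitting time. Corollary 1 follows from this bound, Theorem 2 and Section VI-A.

For Corollary 2, replace $2L$ by $(I-W)/\beta$, including in the definition of the unit potential. Lemma 1(a) becomes
$$\Phi_f(\tau)\le\frac1\beta\sum_{u:f(u)>\tau}\big((I-W)f\big)(u).$$
The proof of Lemma 1(c) then gives $f\ge0$, $\Phi(f)\le1$ and $m_{st}=\beta^{-1}\sum_vf(v)$. Appendices C and D apply with $1/\beta$ in place of the factor 2. $\square$

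### F. Proof of Theorem 4

The lower bounds are in Section VI-C. It remains to analyze the tree $G_c$ of Section V-B for $k\ge2$. Fix $s\ne t$, and let $f$ be the unit potential from $s$ to $t$ in $G_c$. By (4), $f(s)=f(s)-f(t)\le2(n-1)$.

*The average on $T$.* Let $K$ be the subtree formed by $T$ and the first device of each attached path. It has $\nu+b$ devices. The devices of $T$ have the same degrees in $K$ as in $G_c$, and each anchor has degree at least 2. Each link of $K$ therefore has the same resistance in $K$ as in $G_c$. Hence $f$ restricted to the topology $K$ has flux at most 1.

Links within an attached path have resistance at most 2. Since $f(t)=0$, we get $\min_Kf\le2(b-1)$. Applying (4) in $K$ gives
$$\operatorname{av}_Kf\le2(b-1)+(\nu+b-1)=\nu+3b-3.$$
Applying (3) in $K$ to the devices of $T$ gives
$$\operatorname{av}_Tf\le\operatorname{av}_Kf+b\le\nu+4b-3.\tag{13}$$

*The average on $X$.* Root $G_c$ at $v_1$. For a link $e$, let $B_e$ be the set of devices below it, and let $\gamma_e$ be the change of $f$ from parent to child. Then
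$$f=f(v_1)+\sum_e\gamma_e\mathbf 1_{B_e},\qquad\sum_e|\gamma_e|=f(s)\le2n.$$
We claim that every link satisfies
$$\left|\frac{|B_e\cap X|}{b^2}-\frac{|B_e\cap T|}\nu\right|\le\frac1b.\tag{14}$$
If $e$ is not in $T$, then $B_e$ lies within one attached path, and (14) is immediate.

If $e$ is in $T$, then $B_e\cap T$ is an interval in the preorder. The first $x$ devices in that order contain exactly $\lfloor xb/\nu\rfloor$ anchors. The number of anchors in $B_e$ thus differs from $b|B_e\cap T|/\nu$ by less than 1. Each of them contributes $b$ devices to $B_e\cap X$, which proves (14).

It follows that $\operatorname{av}_Xf\le\operatorname{av}_Tf+2n/b$. Together with (13),
$$\sum_vf(v)=\nu\operatorname{av}_Tf+b^2\operatorname{av}_Xf\le n\operatorname{av}_Tf+2nb\le n(\nu+6b-3).$$
The maximality of $b$ gives $k\le b^2+3b+1$, so $\nu\le n-k+3b+1$. Also $b\le\sqrt k$. By Lemma 1(c),
$$m_{st}\le2n(n-k+9b)\le2n(n-k)+18n\sqrt k.\qquad\square$$
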